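# Root-n double robustness, wave by wave, for monotone missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

The double robustness theorem of Little and An (2003) gives consistency of a prediction estimator when one variable is missing at random. We prove a finite-sample version for monotone missing data with $K$ waves. We assume known bounds on the conditional mean and variance of the outcome, and known bounds on the odds of dropout that keep the probability of a complete record away from zero.

Suppose that at each wave either the outcome regression or the response propensity is one of $J$ candidate functions. Then a sequential prediction estimator has expected error $O\{n^{-1/2}+\sqrt K\log(JnK)/n\}$. The correct model may differ between waves and need not be known, and the units may be dependent. The rate is minimax for the hardest lists of candidates when $J\ge\max(n,K^2)$ and $K\log J\le n$.

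For independent, identically distributed units and fixed $K$, the estimator can be made consistent even when all working models are wrong. A calibrated version is efficient if, at each wave, one of the two functions lies in a specified class with supremum-norm entropy exponent below 2. The construction is not computationally efficient.

KEYWORDS: attrition, defensive forecasting, double robustness, minimax rate, regression imputation

## 1. Introduction

Subjects who leave a longitudinal study often differ from those who stay. When the data are *missing at random* (MAR), the difference can be removed by modeling either the outcome or the propensity to remain. A study with many waves needs such models at every wave, and some of them are likely to be wrong.

Little and An (2003) considered *univariate* nonresponse, and predicted the missing values from a penalized spline of the propensity score and a parametric function of the other covariates. Their Theorem 1 states that the mean of the filled-in data is consistent in either of two cases. In case (a), the regression model is correct. In the other, (b1) the propensity model is correct and (b2) the splines correctly describe the regressions on the propensity score. The theorem gives no rate, and the extension to a *monotone* pattern is only sketched.

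We strengthen this conclusion with a different prediction method, under the boundedness conditions of Section 3.1. The main points are as follows.

(a) One correct model at each wave suffices for a second-order bias. No analogue of (b2) is needed, and the other function at that wave need not be smooth or even the same for different units. The method is described in Section 3 and the bound is proved in Section 4.

(b) The bias bound grows only as the square root of the number of waves, provided the probability of completion stays bounded below.

(c) For independent, identically distributed (iid) units and a fixed number of waves, one correct model per wave gives efficient inference, for a wide range of parametric and nonparametric models (Section 5).

(d) The square root in (b) cannot be improved, even by an analyst who is told which models are correct (Section 6).

Section 2 reviews earlier work, and Section 7 discusses limitations.

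## 2. Limitations of existing double robustness results

Zhang and Little (2009) simplified the propensity spline model, and Zhou, Elliott and Little (2019) extended it to longitudinal treatments. Bang and Robins (2005) obtained doubly robust predictions without (b2) by including inverse propensities as regressors. P. Han (2016) allowed a fixed number of parametric models for dropout and for the outcome.

The closest results for several waves concern *sequential* double robustness, meaning consistency when one of the two models holds at each wave (Molina et al., 2017; Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017; Díaz et al., 2023). With nonparametric models, these methods give root-$n$ inference when a sum over waves of products of estimation errors is $o(n^{-1/2})$. That condition generally fails if one of the two fits at some wave is inconsistent. Y. Zhang, Ji and Bradic (2021) obtain root-$n$ inference under such misspecification for sparse generalized linear working models. These analyses treat the number of waves as fixed.

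More is known for a single wave. Van der Laan (2014), Benkeser et al. (2017), Bonvini et al. (2024) and van der Laan, Luedtke and Carone (2024) allow either fit to be inconsistent. They require regularity of regressions on the fitted and true nuisance functions, a condition in the spirit of (b2). Hirshberg and Wager (2021) need essentially no propensity model when the regression lies in a suitable Donsker class. Gu (2026) adjusts black-box fits by moment conditions over general function classes, and F. Han and Ding (2026) study the efficiency of sieve imputation.

We borrow from this literature the idea of making the residuals of each model orthogonal to the possible errors of the other. Our contribution concerns several waves. To our knowledge, wave-by-wave root-$n$ robustness for general function classes, and the sharp dependence on the number of waves, are new.

## 3. Robust MAR prediction for a monotone pattern

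### 3.1. Assumptions

Each unit has covariate vectors $X_1,\ldots,X_K$ and a final outcome $Y$. Let $H_k=(X_1,\ldots,X_k)$. Write $A_k=1$ if $H_k$ is observed and $A_{K+1}=1$ if $Y$ is observed, so that $1=A_1\ge\cdots\ge A_{K+1}\ge0$. Univariate nonresponse is the case $K=1$.

Units are indexed by $i=1,\ldots,n$, with $n\ge2$, and we usually suppress the index. Let $E_i$ and $\Pr_i$ be conditional on the complete data and response indicators of the first $i-1$ units, which we call the past. We assume:

**(A1)** $\Pr_i(A_{k+1}=1\mid A_k=1,H_K,Y)=\pi_k(H_k)$.

**(A2)** $(1-\pi_k)/\pi_k\le q_k$ for known constants $q_k>0$.

**(A3)** $0\le E_i(Y\mid H_K)\le1$ and $\operatorname{var}_i(Y\mid H_K)\le1$.

Condition (A1) is MAR. Any known bounds on the conditional mean and variance reduce to (A3) by rescaling. Put $\Gamma=\prod_k(1+q_k)$. Then a record is complete with probability at least $1/\Gamma$, and $\sum_kq_k\le\Gamma$. For example, $q_k=1/K$ gives $\Gamma\le e$ for every $K$. **Unless otherwise stated, $C$ denotes a constant that depends only on an upper bound for $\Gamma$.**

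The two unknown functions at wave $k$ are the regression and the scaled odds of dropout,

$$m_k=E_i(Y\mid H_k),\qquad \nu_k=\frac{1-\pi_k}{q_k\pi_k}.$$

Both take values in $[0,1]$, and both may depend on $i$ and on the past. The target is $\mu=n^{-1}\sum_iE_iY_i$, which is the population mean for iid units.

It is convenient to write $A_{k+1}=A_kR_k$, where $R_1,\ldots,R_K$ are independent Bernoulli variables with means $\pi_k$, given $(H_K,Y)$ and the past. By (A1) this can be arranged by auxiliary coin tosses after dropout. We include these tosses in the past of later units.

### 3.2. Prediction and calibration estimators

The units are processed in order. At wave $k$ we use $H_k$ and the observed data of earlier units to form a prediction $a_k$ of $Y$ and an estimate $v_k$ of $\nu_k$, with

$$(a_k,v_k)\in[-B_k,B_k]\times[0,1],\qquad B_k=\prod_{j>k}(1+2q_j)\le\Gamma^2. \tag{1}$$

These are functions of $H_k$, so they are defined, though not computed, after dropout. Define the weights $w_k=1+q_kv_k$ and $W_k=A_kw_1\cdots w_{k-1}$.

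Let $\hat Y=Y$ for a complete case, and $\hat Y=a_k$ for a unit last seen at wave $k$. Let

$$\psi_{K+1}=Y,\qquad \psi_k=a_k+R_kw_k(\psi_{k+1}-a_k). \tag{2}$$

This is the usual doubly robust pseudo-outcome (e.g. Luedtke et al., 2017), and $\psi_k$ is observed when $A_k=1$. The *prediction* and *calibration* estimators are

$$\hat\mu_P=n^{-1}\sum_i\hat Y_i,\qquad \hat\mu_C=n^{-1}\sum_i\psi_{1i}.$$

For $K=1$ they have the forms of Eqs. (1) and (7) of Little and An. Evaluating each term with fits from earlier units is a device used by Luedtke and van der Laan (2016).

### 3.3. Working models

The working models at wave $k$ are pooled in a nonempty countable list $\mathcal D_k$ of measurable functions of $H_k$ with values in $[0,1]$. As in Barron and Cover (1991), each function has a code length $\ell(f)$, with $\sum_{f\in\mathcal D_k}e^{-\ell(f)}\le1$. Put $L(f)=\ell(f)+\log(nK)$.

For a sequence $x=(x_1,\ldots,x_n)$ of random variables, write $\|x\|^2=n^{-1}\sum_iEx_i^2$ and $\|x\|_1=n^{-1}\sum_iE|x_i|$. For $\theta=m_k$ or $\nu_k$, define

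$$\rho(\theta)=\inf\Big[\|\theta-f_0\|^2+\frac{L(f_0)}n+\sum_{t=1}^T\Big(\|f_t-f_{t-1}\|+\frac1n\Big)\sqrt{\frac{L(f_t)+L(f_{t-1})}n}+\|\theta-f_T\|_1\Big]. \tag{3}$$

The infimum is over $T\ge0$ and chains $f_0,\ldots,f_T$ in $\mathcal D_k$. In particular, $\rho(\theta)\le L(\theta)/n$ if $\theta$ is in the list. Longer chains handle nonparametric classes, as in online regression (Gaillard and Gerchinovitz, 2015). Our bound depends on

$$\rho_n=\max_k\ \min\{\rho(m_k),\rho(\nu_k)\},$$

which involves only the better modeled function at each wave.

### 3.4. Choosing the predictions and weights

We use defensive forecasting (Vovk, Takemura and Shafer, 2005). A collection of bets is placed on correlations between residuals and test functions. The forecasts are then chosen so that the bets cannot gain in expectation.

*Residuals.* At wave $k$ the two residuals, and their effective sample sizes, are

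$$Z_1=W_{k+1}(\psi_{k+1}-a_k),\quad N_1=n;\qquad Z_2=W_k-W_{k+1},\quad N_2=nq_k.$$

Put $\kappa_h=10\Gamma^6N_h/n$ for $h=1,2$.

*Tests.* The basic tests at wave $k$ are

$$f-a_k,\qquad \frac{f-v_k}{w_k},\qquad f-f',\qquad \frac{f-f'}{w_k},\qquad f,f'\in\mathcal D_k.$$

In addition, if $g$ is any test at an earlier wave and $f\in\mathcal D_k$, then $g\,(f-v_k)/w_k$ is a test at wave $k$. These product tests keep errors from accumulating over the waves. Let $L(g)$ be the sum of $L(f)$ over the listed functions in the expression for $g$. Every test satisfies $|g|\le1+\Gamma^2$.

*Bets.* For each test $g$ at wave $k$, each $h\in\{1,2\}$ and each $l\in\{0,\ldots,\lceil\log_2n\rceil\}$, there are two bets on $Z_h$. They have stakes

$$s=\pm2^l\{L(g)/N_h\}^{1/2}g$$

and initial capital $e^{-L(g)}$. There are two further bets on $Z_1$, with stakes $\pm n^{-1/2}g_k^*$ and initial capital $e^{-1}$, where $g_k^*=v_k/(w_1\cdots w_k)$. We set $L(g_k^*)=1$.

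Summed over all waves, the basic tests have $\sum e^{-L(g)}\le4/n$. Summing over an additional factor multiplies this by at most $1/n$, and there are at most $n$ values of $l$. Hence the total initial capital at any wave is at most $(8/n)4n+1=33$.

After a unit with $A_k=1$ has been processed, the capital of each bet at wave $k$ is multiplied by

$$F=\frac{1+sZ_h+s^2Z_h^2/2}{1+\kappa_hs^2}>0. \tag{4}$$

If $A_k=0$ we put $F=1$. The quadratic in the numerator is the one used by Catoni (2012) to handle unbounded variables.

*Forecasts.* For the current unit, regard the stakes as functions of a trial value $(a,v)$ of $(a_k,v_k)$. Let $S_h(a,v)$ be the sum, over bets on $Z_h$, of current capital times $s/(1+\kappa_hs^2)$. Choose $(a_k,v_k)$ so that

$$(a'-a_k)S_1(a_k,v_k)\le0,\qquad(v'-v_k)S_2(a_k,v_k)\le0 \tag{5}$$

for all $(a',v')$ in the rectangle (1).

If the total capital is finite, the two sums converge uniformly and are continuous. Brouwer's theorem, applied to the projection of $(a+S_1,v+S_2)$ on the rectangle, then gives a solution of (5). We take the lexicographically smallest solution, which is a measurable choice. If the total capital is infinite we take $(0,0)$; this is shown below to have probability zero.

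## 4. Robust MAR inference with many waves

The following theorem gives the double robustness property of the two estimators.

**Theorem 1.** *Under (A1)–(A3), for all $K\ge1$ and $n\ge2$,*

$$E|\hat\mu_P-\mu|+E|\hat\mu_C-\mu|\le C\Big(n^{-1/2}+\rho_n\sum_{k=1}^K\sqrt{q_k}\Big)\le C\big(n^{-1/2}+\sqrt{\Gamma K}\,\rho_n\big). \tag{6}$$

**Proof of Theorem 1.** The second inequality is the Cauchy–Schwarz inequality. We prove the first in six steps.

*Step 1. An expression for the bias.* Let $H_0$ be trivial and $m_0=E_iY$. Define

$$u_k=E_i(\psi_{k+1}\mid H_k),\qquad d_k=u_k-m_k,\qquad \eta_k=\frac{\nu_k-v_k}{w_k},\qquad \Omega_k=\prod_{j\le k}\pi_jw_j .$$

Then $d_K=0$, $|\eta_k|\le1$, $\Gamma^{-1}\le\Omega_k\le\Gamma$ and $1-\pi_kw_k=q_k\pi_kw_k\eta_k$.

Given $H_k$ and the past, $(R_1,\ldots,R_k)$ is independent of $(Y,\psi_{k+1})$. So (2) gives

$$u_{k-1}=E_i\{(1-\pi_kw_k)a_k+\pi_kw_ku_k\mid H_{k-1}\}. \tag{7}$$

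Since $|1-\pi_kw_k|+\pi_kw_k\le1+2q_k$, backward induction shows that $|u_k|\le B_k$. Subtracting $m_{k-1}=E_i(m_k\mid H_{k-1})$ from (7) and iterating gives

$$\Omega_kd_k=\sum_{j>k}q_jE_i\{\Omega_j\eta_j(a_j-m_j)\mid H_k\},\qquad 0\le k\le K. \tag{8}$$

Introduce the random inner products $\langle x,y\rangle_k=n^{-1}\sum_iE_i(\Omega_{ki}x_iy_i)$. They satisfy

$$E|\langle x,y\rangle_k|\le\Gamma\|x\|\,\|y\|,\qquad E\langle x,x\rangle_k\ge\|x\|^2/\Gamma.$$

By (8), the average conditional bias is

$$b_n=n^{-1}\sum_iE_i\psi_{1i}-\mu=\sum_kq_k\langle\eta_k,a_k-m_k\rangle_k. \tag{9}$$

Similarly, for any test $g$ at wave $k$,

$$\langle g,d_k\rangle_k=\sum_{j>k}q_j\langle g\eta_j,a_j-m_j\rangle_j. \tag{10}$$

*Step 2. Both forecast errors are nearly orthogonal to every test.* Fix $k$, and put $e_1=u_k-a_k$ and $e_2=\eta_k$. We show that for every test $g$ at wave $k$,

$$E|\langle g,e_h\rangle_k|\le C(\|g\|+n^{-1})\{L(g)/N_h\}^{1/2},\qquad h=1,2. \tag{11}$$

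Let $\mathcal G$ be generated by the past, $H_k$ and $R_1,\ldots,R_{k-1}$. Then

$$\bar Z_h=E(Z_h\mid\mathcal G)=(N_h/n)W_k\pi_kw_k\,e_h. \tag{12}$$

The sequence $W_j$ is nondecreasing until it drops to zero, so $\sum_j|W_j-W_{j+1}|\le2\Gamma$. Also

$$W_{k+1}\psi_{k+1}=\sum_{j>k}(W_j-W_{j+1})a_j+W_{K+1}Y.$$

Hence $|Z_1|\le3\Gamma^3+\Gamma|Y|$, and the same bound holds for $|\psi_1|$. By (A3), $E(Z_1^2\mid\mathcal G)\le20\Gamma^6$. Moreover $E(Z_2^2\mid\mathcal G)\le W_k^2(q_k+q_k^2)\le\Gamma^2q_k$. Thus $E(Z_h^2\mid\mathcal G)\le2\kappa_h$ for both residuals.

It follows from (4) that

$$E(F\mid\mathcal G)\le1+\frac{s\bar Z_h}{1+\kappa_hs^2}.$$

The conditional expected increase of the total capital is therefore at most

$$W_k\pi_kw_k\{(u_k-a_k)S_1+q_k\eta_kS_2\}.$$

This is nonpositive by (5), because $(u_k,\nu_k)$ lies in the rectangle (1). By induction over units, the total capital has expectation at most 33 and is finite almost surely. For a bet based on $g$, we conclude that $E\prod_iF_i\le33e^{L(g)}$.

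Next, $(1+x+x^2/2)(1-x+x^2/2)\ge1$ for all real $x$. Hence

$$E(F^{-1}\mid\mathcal G)\le(1+\kappa_hs^2)(1-s\bar Z_h+\kappa_hs^2)\le\exp(-s\bar Z_h+2\kappa_hs^2).$$

With $G=\sum_i(s_i\bar Z_{hi}-2\kappa_hs_i^2)$, this gives $E(e^G/\prod_iF_i)\le1$. The Cauchy–Schwarz inequality yields $Ee^{G/2}\le(33e^{L(g)})^{1/2}$. By Jensen's inequality and $L(g)\ge\log2$,

$$E\max(G,0)\le2\log(1+Ee^{G/2})\le CL(g).$$

Applying this to the two bets with stakes $\pm tg$ gives

$$E\Big|N_h^{-1}\sum_ig_i\bar Z_{hi}\Big|\le C\Big\{t\|g\|^2+\frac{L(g)}{tN_h}\Big\}. \tag{13}$$

By (12), the average on the left differs from $\langle g,e_h\rangle_k$ by an average of martingale differences, with standard deviation at most $C\|g\|n^{-1/2}$. Take $t=2^l\{L(g)/N_h\}^{1/2}$, with $2^{-l}$ within a constant factor of $\|g\|+n^{-1}$. Since $N_h\le\Gamma n$, this proves (11).

The same argument for $g_k^*$, with $t=n^{-1/2}$, gives

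$$E|\langle g_k^*,u_k-a_k\rangle_k|\le Cn^{-1/2}. \tag{14}$$

*Step 3. Errors inherited from later waves.* Put $\varepsilon=\rho_n^{1/2}$, and note that $n^{-1}\le C\varepsilon^2$ and $n^{-1}\le C\varepsilon$. At each wave choose $\theta_k\in\{m_k,\nu_k\}$ and a chain for $\theta_k$ whose cost in (3) is at most $2\rho_n$. Call $k$ a *regression wave* or a *propensity wave* according to this choice, which is used only in the analysis. The first member $f^{(k)}$ of the chain satisfies

$$\|\theta_k-f^{(k)}\|^2+L(f^{(k)})/n\le2\varepsilon^2 .$$

Let $U_k$ be the sum of $q_j\|a_j-m_j\|$ over regression waves $j>k$. Let $\Phi_k$ be the smallest number such that every test $g$ at wave $k$ satisfies

$$E|\langle g,d_k\rangle_k|\le\Phi_k(\|g\|+n^{-1})\big[\{L(g)/n\}^{1/2}+\varepsilon+U_k\big]. \tag{15}$$

Clearly $\Phi_K=0$. We bound $\Phi_k$ by means of (10).

The regression waves contribute at most $C\|g\|U_k$ to the left side of (15). For a propensity wave $j>k$, let $g'=g(f^{(j)}-v_j)/w_j$. This is a test at wave $j$, with $|g'|\le|g|$ and $L(g')\le L(g)+2n\varepsilon^2$. We have

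$$\langle g\eta_j,a_j-m_j\rangle_j=\big\langle g(\nu_j-f^{(j)})/w_j,\ a_j-m_j\big\rangle_j-\langle g',u_j-a_j\rangle_j+\langle g',d_j\rangle_j .$$

The first term has expected absolute value at most $C\|g\|\varepsilon$. The second is bounded by (11) with $h=1$, and the third by (15) at wave $j$. The square bracket in (15) for $(g',j)$ is at most three times the one for $(g,k)$. Consequently

$$\Phi_k\le C+3\sum_{j>k}q_j\Phi_j .$$

Backward induction gives $\Phi_k\le C\prod_{j>k}(1+3q_j)\le C\Gamma^3$.

*Step 4. Accuracy of the forecasts.* Take any wave $k$ and any $f\in\mathcal D_k$. For $g=f-a_k$ we have $g=e_1-d_k+(f-m_k)$. Taking the inner product with $g$ and using (11) and (15) gives

$$\|g\|^2\le C(\|g\|+n^{-1})\big[\|m_k-f\|+\{L(f)/n\}^{1/2}+\varepsilon+U_k\big].$$

Hence $\|g\|$ is at most a constant times the square bracket.

At a regression wave, the choice $f=f^{(k)}$ gives $\|a_k-m_k\|\le C(\varepsilon+U_k)$. Therefore $\varepsilon+U_{k-1}\le(1+Cq_k)(\varepsilon+U_k)$ at every wave. Since $U_K=0$, it follows that $U_k\le C\varepsilon$. Thus, for every $k$ and $f\in\mathcal D_k$,

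$$\|f-a_k\|\le C\big[\|m_k-f\|+\{L(f)/n\}^{1/2}+\varepsilon\big]. \tag{16}$$

Likewise, $g=(f-v_k)/w_k$ equals $e_2+(f-\nu_k)/w_k$. So (11) with $h=2$ gives

$$\|f-v_k\|\le C\big[\|\nu_k-f\|+\{L(f)/(nq_k)\}^{1/2}\big]. \tag{17}$$

At every wave $j$, one of $\|a_j-m_j\|$ and $\|\eta_j\|$ is now at most $C\varepsilon/\sqrt{q_j}$, while both functions are bounded. By (8),

$$\|d_k\|\le C\varepsilon\sum_j\sqrt{q_j}. \tag{18}$$

*Step 5. The bias.* Let $f_0,\ldots,f_T$ be the chain chosen at wave $k$.

At a regression wave, write

$$m_k-a_k=(f_0-a_k)+\sum_{t=1}^T(f_t-f_{t-1})+(m_k-f_T).$$

Every term except the last is a test, and $\|f_0-a_k\|\le C\varepsilon$ by (16). Apply (11) with $h=2$ to these terms, and use $|\eta_k|\le1$ for the last. Definition (3) then gives

$$E|\langle\eta_k,a_k-m_k\rangle_k|\le C\rho_n/\sqrt{q_k}.$$

At a propensity wave, put $g=(f_0-v_k)/w_k$, so that $\|g\|\le C\varepsilon/\sqrt{q_k}$ by (17). Then

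$$\langle\eta_k,a_k-m_k\rangle_k=-\langle\eta_k,e_1\rangle_k+\langle g,d_k\rangle_k+\langle(\nu_k-f_0)/w_k,\ d_k\rangle_k .$$

In the first term, expand

$$\eta_k=g+\sum_{t=1}^T(f_t-f_{t-1})/w_k+(\nu_k-f_T)/w_k$$

and argue as before, using (11) with $h=1$. Its expected absolute value is at most $C\rho_n/\sqrt{q_k}$. The second term has the same bound by (15). The third has bound $C\rho_n\sum_j\sqrt{q_j}$ by (18).

Substituting in (9) and using $\sum_kq_k\le\Gamma$, we obtain

$$E|b_n|\le C\rho_n\sum_k\sqrt{q_k}. \tag{19}$$

*Step 6. The two estimators.* The difference $\hat\mu_C-\mu-b_n$ is an average of martingale differences with second moments at most $C$. Together with (19), this proves the bound for $\hat\mu_C$.

When $A_k=1$, Eq. (2) gives

$$\psi_k-\hat Y=R_k\{(w_k-1)(\psi_{k+1}-a_k)+\psi_{k+1}-\hat Y\}.$$

Iterating,

$$\psi_1-\hat Y=\sum_kq_k\,g_k^*W_{k+1}(\psi_{k+1}-a_k).$$

The sample mean of the coefficient of $q_k$ is $\langle g_k^*,u_k-a_k\rangle_k$ plus an average of martingale differences with second moments at most $C$. By (14), $E|\hat\mu_C-\hat\mu_P|\le Cn^{-1/2}$. This completes the proof. ∎

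## 5. Consistency and efficiency with nonparametric models

Say that a class of $[0,1]$-valued functions has *entropy exponent* $p>0$ if, for some $D$ and all $0<\gamma\le1$, it can be covered by $\exp(D\gamma^{-p})$ supremum-norm balls of radius $\gamma$. Examples with $p<2$ are:

(I) Parametric families with a bounded parameter set that are Lipschitz in the parameter, in supremum norm. Here $p$ can be any positive number.

(II) Hölder balls of order $\alpha>d/2$ on $[0,1]^d$, for which $p=d/\alpha$ (Kolmogorov and Tikhomirov, 1959).

(III) Uniformly Lipschitz functions of an unknown linear index, with bounded covariates and coefficients. Here $p=1$.

Given countably many classes at a wave, put a smallest $2^{-l}$-net of the $c$th class in the list, for every $l\ge0$ and $c\ge1$. Give its members code length

$$\log(\text{size of the net})+2\log(l+2)+2\log(c+1).$$

These use less than half of the allowance for $\sum e^{-\ell(f)}$. Assign the remainder to all polynomials with rational coefficients, truncated to $[0,1]$. The truncated polynomials approximate every measurable $[0,1]$-valued function in mean square, under every distribution.

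**Corollary.** *Use these lists and assume (A1)–(A3). Let the units be iid, with $K$, the $q_k$ and the distribution fixed as $n\to\infty$.*

*(i) Both $\hat\mu_P$ and $\hat\mu_C$ are consistent, whether or not any class contains a true function.*

*(ii) Suppose that at each wave $m_k$ or $\nu_k$ belongs to one of the specified classes with entropy exponent below 2. Let $\psi^*$ be $\psi_1$ computed with $(a_k,v_k)=(m_k,\nu_k)$. Then $\hat\mu_P-\mu=O_p(n^{-1/2})$ and*

$$\sqrt n(\hat\mu_C-\mu)=n^{-1/2}\sum_i(\psi_i^*-\mu)+o_p(1).$$

*The sample variance of the $\psi_{1i}$ is consistent for $\operatorname{var}(\psi^*)$.*

The function $\psi^*-\mu$ is the efficient influence function in the nonparametric monotone MAR model (e.g. Tsiatis, 2006). Hence, if its variance is positive, the ordinary Wald interval is asymptotically valid and efficient under all $2^K$ assignments of correct models to waves.

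**Proof of the Corollary.** In (3), take $T=0$ and a fixed truncated polynomial close to $\theta$. This shows that $\rho_n\to0$, and (i) follows from Theorem 1.

For (ii), let $\theta$ belong to a class with exponent $p<2$. Use its net approximations at levels $l_0,\ldots,l_1$, where

$$2^{-l_0}\asymp n^{-1/(2+p)},\qquad 2^{-l_1}\asymp n^{-2/(2+p)}.$$

At these levels $L=O(2^{lp})=O(n)$. Therefore

$$\rho(\theta)=O\Big(2^{-2l_0}+\frac{2^{l_0p}}n+n^{-1/2}\sum_{l\ge l_0}2^{-l(1-p/2)}+\frac{\log n}n+2^{-l_1}\Big)=O(n^{-2/(2+p)}).$$

By (19), $b_n=o_p(n^{-1/2})$.

Applying (16) and (17) to truncated polynomials shows that $\|a_k-m_k\|\to0$ and $\|v_k-\nu_k\|\to0$ at every wave. By (2), $|\psi_1-\psi^*|$ is at most a fixed multiple of

$$(1+|Y|)\sum_k(|a_k-m_k|+|v_k-\nu_k|).$$

Hence $\|\psi_1-\psi^*\|\to0$ by (A3). Since $E_i\psi_i^*=\mu$, the variable $\hat\mu_C-b_n-n^{-1}\sum_i\psi_i^*$ is an average of martingale differences with variance at most $\|\psi_1-\psi^*\|^2/n$. This proves the expansion. Consistency of the sample variance follows from the same mean-square convergence and the law of large numbers. The rate for $\hat\mu_P$ follows from Theorem 1. ∎

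For comparison, suppose both functions at a wave are estimated at the rates $n^{-1/(2+p_1)}$ and $n^{-1/(2+p_2)}$ associated with their entropy exponents. The product condition of Section 2 then requires $p_1p_2<4$. The Corollary requires only $\min(p_1,p_2)<2$, and the other function may be merely measurable.

The threshold 2 cannot be raised, even for $K=1$. Robins et al. (2009) consider an inverse propensity and a regression of Hölder orders $\alpha$ and $\beta$ on $[0,1]^d$, with $\alpha+\beta<d/2$. They show that the minimax error for the mean is at least of order $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$. Letting either order approach zero shows that uniform root-$n$ estimation is impossible when only the other function is restricted and its order is below $d/2$.

## 6. Can the dependence on the number of waves be improved?

The next theorem shows that (6) is sharp for finite lists.

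**Theorem 2.** *Let $q_k=1/K$, $n\ge2$, $J\ge\max(n,K^2)$ and $K\log J\le n$. For lists with at most $J+1$ members each, let $\mathcal R$ be the minimax expected absolute error for $\mu$ over iid distributions that satisfy (A1)–(A3) and have $m_k\in\mathcal D_k$ or $\nu_k\in\mathcal D_k$ at every wave. There are absolute constants $c,C>0$ such that*

$$c\Big(n^{-1/2}+\frac{\sqrt K\log J}n\Big)\le\sup\mathcal R\le C\Big(n^{-1/2}+\frac{\sqrt K\log J}n\Big),$$

*where the supremum is over covariate spaces and lists. The lower bound holds even if it is known that $\nu_k\in\mathcal D_k$ for all $k$.*

In this range, root-$n$ estimation is thus possible for all lists exactly when $K\log^2J=O(n)$. In the worst case, not knowing which model is correct at each wave costs only a constant factor.

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\ell(f)=\log(J+1)$. For the lower bound we use the second-moment method for mixtures (e.g. Ingster and Suslina, 2003).

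*The distributions.* Let the baseline covariate consist of independent symmetric signs $\xi_{kj}$, for $k\le K$ and $j\le J$. Later covariates are constant, and $Y$ is binary. Put

$$\lambda=\frac1{4K},\qquad \delta=\frac12\sqrt{\frac{\log J}n},\qquad \alpha=\sqrt K\,\delta\le\frac12,\qquad \tau=\frac{\alpha\lambda}{1-\lambda}.$$

Then $\alpha/4\le K\tau\le1/6$.

Under $P_0$, the dropout probability at every wave is $\lambda$, and $Y$ is an independent fair coin. For $\mathbf j=(j_1,\ldots,j_K)$, let $P_{\mathbf j}$ have dropout probability $\lambda(1+\alpha\xi_{kj_k})$ at wave $k$, and

$$\Pr(Y=1\mid\xi)=\frac12+\frac{z_{\mathbf j}}{2\prod_k(1-\tau\xi_{kj_k})},\qquad z_{\mathbf j}=\frac12\sin\Big(\delta\sum_k\xi_{kj_k}\Big).$$

The product is at least $5/6$, so this is a probability. The odds of dropout are at most $3/(5K)$. Only $J+1$ functions $\nu_k$ occur at each wave, and we take them as the list.

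*The means.* Since $(1-\tau\xi)^{-1}=(1+\tau\xi)/(1-\tau^2)$ for a sign $\xi$, the mean under every $P_{\mathbf j}$ is $1/2+\Delta$, where

$$\Delta=\tfrac14(1-\tau^2)^{-K}\operatorname{Im}\{(\cos\delta+\mathrm i\tau\sin\delta)^K\}.$$

The complex power has modulus at least $1-K\delta^2/2\ge7/8$. Its argument $K\arctan(\tau\tan\delta)$ lies between $K\tau\delta/2$ and 1. Hence

$$\Delta\ge c\alpha\delta=c\sqrt K\log J/(4n).$$

*The likelihood ratios.* Let $V_k$ equal $\alpha$ if the unit drops out at wave $k$, $-\tau$ if it continues, and 0 if it left earlier. The likelihood ratio of one observed record is

$$\Lambda_{\mathbf j}=\frac{dP_{\mathbf j}}{dP_0}=\prod_k(1+V_k\xi_{kj_k})+A_{K+1}(2Y-1)z_{\mathbf j}.$$

Suppose that $\mathbf j$ and $\mathbf j'$ agree in $M$ coordinates. In $E_0(\Lambda_{\mathbf j}\Lambda_{\mathbf j'})$ the cross terms vanish, because $Y$ is a fair coin.

Averaging the two products over $\xi$ leaves $\prod_{k:j_k=j_k'}(1+V_k^2)$. Given the earlier response indicators, $V_k^2$ has mean at most $\lambda\alpha^2/(1-\lambda)\le\delta^2$. This part therefore contributes at most $(1+\delta^2)^M$. For the remaining part,

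$$E(z_{\mathbf j}z_{\mathbf j'})=\tfrac18(\cos\delta)^{2(K-M)}\{1-(\cos2\delta)^M\}\le M\delta^2.$$

It follows that $E_0(\Lambda_{\mathbf j}\Lambda_{\mathbf j'})\le e^{2M\delta^2}=J^{M/(2n)}$.

Let $\bar P$ be the uniform mixture of the $P_{\mathbf j}^n$. For independent uniform indices, $M$ is binomial with parameters $K$ and $1/J$. Hence

$$E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2\le EJ^{M/2}\le(1+J^{-1/2})^K\le e.$$

*The risk.* For any estimator, let $B$ be the event that it exceeds $1/2+\Delta/2$. If $P_0^n(B)\ge1/(4e)$, its risk under $P_0$ is at least $\Delta/(8e)$. Otherwise the Cauchy–Schwarz inequality gives $\bar P(B)\le1/2$, and its risk under some $P_{\mathbf j}$ is at least $\Delta/4$.

Finally, compare $P_0$ with the distribution that changes only $\Pr(Y=1)$, to $1/2+1/(4\sqrt n)$. The likelihood ratio of the sample has second moment at most $\{1+1/(4n)\}^n\le e$. The same argument gives the lower bound $cn^{-1/2}$. ∎

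## 7. Conclusions

Under (A1)–(A3), the double robustness of prediction can be strengthened from consistency for one incomplete variable to a finite-sample bound for any monotone pattern. One adequate model per wave is enough. The price of $K$ waves is a factor $\sqrt K$ in the second-order term, and Theorem 2 shows that this price cannot be avoided in general.

The results have several limitations. They concern the estimators of Section 3, and not the penalized spline estimator itself. Little and An do not state conditions (A2) and (A3), and these exclude unbounded regression functions and propensities that approach zero. The estimates depend on the order of the units, and the constant in (6) grows quickly with $\Gamma$. Efficiency is proved for the calibration estimator only, at each fixed distribution and for fixed $K$.

Finally, Eq. (5) involves sums over a very large or infinite family of tests. We have not implemented the method, and report no simulations. Whether the rate of Theorem 2 can be attained by a computationally practical procedure for common working models remains open.
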